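\documentclass{article}
\usepackage{amsmath,amssymb}
\newcommand{\head}[1]{\par\bigskip\noindent\textbf{#1}\ }
\newcommand{\done}{\hfill$\blacksquare$\par\medskip}
\title{Self-Correction of Transmission\\ on Galton-Watson Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bit is sent down a Galton-Watson tree of mean offspring $m\in(1,\infty)$ through binary symmetric channels of correlation $p$, and every $k$ generations each descent is replaced by its majority. On regular trees, Gandolfi and Guenzani found that the reconstruction threshold tends to the Ising critical point as $k\to\infty$. We ask whether this is an accident of regularity, for maximum likelihood reconstruction with the tree known. For every offspring law and every $p$ above the Ising point $1/m$, all large periods $k$ allow reconstruction. If the law has a finite moment of some order greater than one and $p<1/m$, only $O(\log K)$ of the first $K$ periods do. This order is attained by some laws, whereas for finite variance, and for power tails of any index $\alpha>1$, the number is finite. For tails $x^{-1}(\log x)^{-\gamma+o(1)}$ with $\gamma>1$, the limiting threshold is instead $m^{-\gamma/(\gamma-1)}$.
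\end{abstract}

\section{Introduction}

Let a fair bit $\sigma_0$ be transmitted from the root of a tree, each edge reversing the signal independently with probability $\varepsilon\in(0,\frac12)$, and put $p=1-2\varepsilon$. On a Galton-Watson tree with offspring variable $Z$ of mean $m\in(1,\infty)$, conditioned to survive, the threshold for reconstructing $\sigma_0$ from distant generations is $p=1/\sqrt m$ \cite{EKPS}. The ferromagnetic Ising model on the same tree, with $\tanh\beta=p$, has its phase transition at $p=1/m$ \cite{L89,L90}. Neither value depends on anything but the mean; see \cite{PP} for the critical cases on general trees.

Gandolfi and Guenzani \cite{GG} introduced within-descent self-correction with period $k$: for each vertex in a generation divisible by $k$, its descendants $k$ generations later are all set equal to their majority before transmission resumes. They showed that on a regular tree the threshold of the corrected transmission converges to the Ising point as $k\to\infty$. Their proof compares the Fortuin-Kasteleyn (FK) cluster of the root with the approximately Gaussian noise of the other clusters. A block of $m^k$ vertices has signal $(mp)^k$ and noise $m^{k/2}$, so the reconstruction condition for the tree of blocks is roughly $m^k(p\sqrt m)^{2k}>1$.

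The Ising point emerges from this computation as a numerical coincidence, which seems to need blocks of equal size and Gaussian noise. The purpose of this paper is to find out whether it survives on Galton-Watson trees, where both can fail badly. Reconstruction is by maximum likelihood, with the tree known. We call a period \emph{successful} if it allows reconstruction.

In section 2 we reduce the problem to the estimate of a single expectation. In section 3 we show that the Ising point is always reached: if $p>1/m$, then all large periods are successful, with no assumption on $Z$ beyond the finite mean.

In section 4 we assume $EZ^s<\infty$ for some $s>1$ and take $p<1/m$. We show that the number of successful periods between $K$ and $2K$ is bounded in $K$. Under a mild regularity condition there are only finitely many in all. In particular, the limiting threshold is exactly $1/m$ if $Z$ has finite variance, and also if $P(Z>x)=x^{-\alpha+o(1)}$ with any $\alpha>1$.

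For $1<\alpha<2$ the same point appears for a different reason, as the following heuristic, not used in the proofs, explains. The noise in a block of $N$ vertices now has order $N^{1/\alpha}$. Blocks of typical size therefore contribute only $(mp)^{2k}m^{k(1-2/\alpha)}$ to the reconstruction condition, which is exponentially small near $p=1/m$. The bit is carried instead by rare blocks of size about $p^{-k\alpha/(\alpha-1)}$, whose majority is reliable, and these contribute $(mp)^{\alpha k}$. The harm and the help due to vertices of large degree balance exactly at $mp=1$. The usual information bound misses this balance and excludes only $p<m^{-\alpha/(2\alpha-2)}$.

In section 5 we show that neither hypothesis of section 4 can be dropped. If $P(Z>x)=x^{-1}(\log x)^{-\gamma+o(1)}$ with $\gamma>1$, the limiting threshold is $m^{-\gamma/(\gamma-1)}$, strictly below the Ising point. Moreover, for $m>5$ and each $s\in(1,2)$ there are laws with $EZ^s<\infty$ for which a geometric sequence of periods is successful at a fixed $p<1/m$.

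The renormalization and the use of the FK representation come from \cite{GG}, where Galton-Watson trees occur only as subtrees of a regular tree left by minority removal. That a heavy-tailed branching process becomes large through one early large family is a known principle; see \cite{DKW}. Majority has also been studied as a decoding rule for uncorrected transmission, recursively in \cite{Mo} and on Yule trees in \cite{MS}. The main new steps here are a choice of scale and a pairing argument, which replace the Gaussian approximation, and a concentration estimate at two scales, which is summed over the periods.

Some questions remain open. Our statements concern a fixed $p$, and we do not treat the limiting thresholds themselves. We do not characterize the laws having infinitely many successful periods below the Ising point. Finally, we do not study reconstruction by the unweighted majority of a whole generation, which has the maximum likelihood threshold on regular trees but need not have it on irregular ones.

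\section{Renormalization and FK representation}

Let $T$ be a Galton-Watson tree with offspring variable $Z$ and $m=EZ\in(1,\infty)$. The value $Z=0$ is allowed. We write $T_n$ for generation $n$, $N_n=|T_n|$, and $T^v$ for the subtree rooted at $v$. We fix $p\in(0,1)$ and put
\[
q=mp .
\]
Positive constants $c,C$ may depend on $p$ and on the law of $Z$, and may change from line to line.

A \emph{block} is the set of descendants, $k$ generations down, of a vertex whose generation is a multiple of $k$. In the corrected transmission each block is set to its majority as soon as it is generated, with fair tie-breaking. Given $T$, let $\Delta_n(T)$ be the total variation distance between the laws of generation $n$ under $\sigma_0=1$ and $\sigma_0=-1$. It is non-increasing in $n$, and \emph{reconstruction takes place} if its limit is positive. The period $k$ is \emph{successful} if this happens with positive probability.

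Let $S_k$ be the sum of the signals in $T_k$ before any correction, and define
\[
\theta_k=E(\operatorname{sgn}S_k\mid T,\sigma_0=1),\qquad \Lambda_k=E(N_k\theta_k^2).
\]
In the FK representation, edges are independently open with probability $p$. The open cluster of the root receives $\sigma_0$, and the other clusters receive independent fair signs. We denote the edge configuration by $\eta$ and call the top vertex of a cluster its \emph{base}. Let $R_k$ be the number of vertices of $T_k$ in the cluster of the root. This is a Galton-Watson process with mean offspring $q$.

When $\sigma_0=1$ we have $S_k=R_k+X_k$, where $X_k$ is the sum of the sizes in $T_k$ of the other clusters, taken with independent fair signs. By symmetry,
\begin{equation}\label{fk}
\theta_k=E(b_k\mid T),\qquad b_k=P(-R_k<X_k\le R_k\mid T,\eta).
\end{equation}
In particular $\theta_k>0$ whenever $N_k>0$, since all edges down to $T_k$ may be open.

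The next lemma is the standard criterion of \cite{EKPS}, adapted to the tree of blocks.

\head{Lemma 2.1} \emph{The period $k$ is successful if $\Lambda_k>1$, and is not if $\Lambda_k<1$. For a successful period, reconstruction takes place almost surely on survival of $T$.}

\head{Proof.} Given $T$, the value of the first block is a copy of $\sigma_0$ through a symmetric channel of correlation $\theta_k$. Given that value, the vertices of $T_k$ start independent corrected transmissions.

Let $I_n(T)$ be the mutual information between $\sigma_0$ and generation $nk$. A symmetric channel of correlation $\theta$ contracts information by a factor $\theta^2$ \cite{ES}, and information is subadditive over conditionally independent observations. Hence
\begin{equation}\label{info}
I_n(T)\le\theta_k^2\sum_{v\in T_k}I_{n-1}(T^v).
\end{equation}
Thus $EI_n\le\Lambda_k^n\log2$, and Pinsker's inequality settles the case $\Lambda_k<1$.

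If $\Lambda_k>1$, choose $M$ with $\lambda=E(N_k\theta_k^2;N_k\le M)>1$. Define a function of $T$ and generation $nk$ recursively by
\[
Y_0=\sigma_0,\qquad Y_n=\theta_k\mathbf 1_{\{N_k\le M\}}\sum_{v\in T_k}Y_{n-1}(T^v).
\]
Averaging also over the tree, $E(Y_n\mid\sigma_0)=\lambda^n\sigma_0$ and $EY_n^2\le\lambda EY_{n-1}^2+M\lambda^{2n-1}$. So $EY_n^2/\lambda^{2n}$ is bounded. By the Cauchy-Schwarz inequality,
\[
E\Delta_{nk}\ge E\big[E(\sigma_0\mid T,\sigma_{T_{nk}})^2\big]\ge\lambda^{2n}/EY_n^2 ,
\]
and $k$ is successful.

Finally, as $\theta_k>0$, reconstruction on one $T^v$ with $v\in T_k$ implies reconstruction on $T$. The probability $f$ of non-reconstruction therefore satisfies $f\le Ef^{N_k}$. Since $f$ is at least the extinction probability, it equals either that probability or $1$. \done

Inequality (\ref{info}) holds on every tree, and shows that some homogeneity is needed to reach the Ising point. Take the tree made, for $j=1,2,\dots$ in turn, of $j$ generations with two children per vertex and $2j$ generations with one. Its branching number is $2^{1/3}$, so its Ising point is $2^{-1/3}$. For each $k$, however, (\ref{info}) gives $I_n\le(2p^4)^{nk/3}e^{o(n)}$, so no period works for $p<2^{-1/4}$.

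We shall often declare some offspring numbers \emph{forbidden} and \emph{prune} the tree, removing all descendants of each vertex with a forbidden number of children.

\head{Lemma 2.2} \emph{Let $V=E(Z^2;Z\text{ not forbidden})$ and $\mu=\max(m,q^2)$. In the pruned tree, $S_n^2$ and the sum of the squared sizes of all clusters in generation $n$ both have mean at most $(1+nV)\mu^n$. This also holds for $p=1$.}

\head{Proof.} Both means equal $E\sum_{v,w}p^{d(v,w)}$, the sum being over ordered pairs in generation $n$. The diagonal contributes at most $m^n$. Pairs whose last common ancestor is in generation $j<n$ contribute at most $m^jVp^2q^{2(n-j-1)}\le V\mu^n$. \done

We also use the following elementary fact several times: if finitely many events each have probability at least $c$, then
\begin{equation}\label{frac}
P(\text{at least a fraction }c/2\text{ of them occur})\ge c/2 .
\end{equation}

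\section{Reconstruction above the Ising point}

\head{Theorem 3.1} \emph{For every offspring law with mean $m\in(1,\infty)$ and every $p>1/m$, $\Lambda_k$ grows exponentially in $k$. In particular, all sufficiently large periods are successful.}

\bigskip
Here $q>1$. Put $\kappa=\log(1/p)/\log q$, and fix $a>1$ so close to $1$ that
\begin{equation}\label{choice}
B=a^{4\kappa+2}\quad\text{satisfies}\quad a^2B^4\le\min(m,q^2).
\end{equation}
This implies $B<m$ and $a^2<q$.

We first decide how many children the root of a useful block should have. A \emph{scale} is a number $z\in\{2,4,8,\dots\}$, and we write $\pi(z)=P(z\le Z<2z)$.

\head{Lemma 3.2} \emph{For all large $k$ there are a scale $x$ and a set of forbidden offspring numbers such that, with $W=x^2\pi(x)$ and $V$ as in Lemma 2.2,}
\[
x\pi(x)\ge(B/m)^k,\qquad P(Z\text{ forbidden})\le\frac{2}{x\,m^kB^k},\qquad 1+V\le CB^{2k}W .
\]

\head{Proof.} Call a scale $z$ frequent if $z\pi(z)\ge(B/m)^k$. There are finitely many frequent scales, since $\sum_z z\pi(z)\le m$. Any fixed scale with $\pi(z)>0$ is frequent for large $k$. Let $x$ maximize $z^2\pi(z)$ over the frequent scales; then $W\ge c$.

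Forbid the intervals $[z,2z)$ for which $z$ is infrequent and $z>xB^{2k}$. For such scales $\pi(z)<(B/m)^k/z$, and summing gives the second inequality.

We have $V\le1+4\sum z^2\pi(z)$, the sum being over the remaining scales. The infrequent ones contribute at most $2xB^{2k}(B/m)^k\le2B^{2k}W$ to this sum. The frequent ones with $z\le W$ contribute at most $mW$. Every other frequent scale lies in $(W,m^kW]$, so there are at most $Ck$ of them, and each contributes at most $W$. \done

By (\ref{fk}), we need a lower bound for the probability that the noise $X_k$ is much smaller than its typical size. No local limit theorem is available in this generality. Instead we split the tree into two identically distributed halves and ask their noises to cancel.

\head{Proof of Theorem 3.1} Take $x,W$ from Lemma 3.2 and put
\[
R_*=x(q/a)^k,\qquad N_*=x(m/a)^k,\qquad L^2=xW\mu^kB^{3k}.
\]
Let $\ell$ be the least integer with $q^\ell\ge a^{2k}$. Then $\ell\le k$ and $p^\ell\ge p\,a^{-2\kappa k}$.

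\medskip\noindent\emph{The two halves.} Define a path $w_0,w_1,\dots$ starting at the root. If $j<k$ and $w_j$ has an odd number of children, let $w_{j+1}$ be its last child; otherwise stop. Each $w_j$ with $j<k$ then has an even number of children off the path. Assign the first half of them, with their parent edges and subtrees, to a forest $F_1$, and the second half to a forest $F_2$.

Generate the states of the edges of the path from variables $\omega_1,\dots,\omega_k$ independent of the tree, and let
\[
H_0=\{x\le N_1<2x\},\qquad H=H_0\cap\{\omega_1,\dots,\omega_\ell\text{ are open}\}.
\]
Let $\mathcal G$ be generated by the $\omega_j$ and by the offspring numbers and signals along the path. Given $\mathcal G$, the two forests, with their edge states and signals, are independent and identically distributed.

Let $N^{(i)}$ be the size of $F_i\cap T_k$. With $\sigma_0=1$, write the sum of the signals in this set as $R^{(i)}+U^{(i)}+X^{(i)}$. The three terms come from the cluster of the root, from the other clusters based on the path, and from the clusters based in $F_i$. Define
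\[
A_i=\{R^{(i)}\ge R_*,\ N^{(i)}\ge N_*,\ |U^{(i)}|\le R_*/4,\ |X^{(i)}|\le L\}.
\]

\medskip\noindent\emph{The bound $P(A_1\mid H)\ge c$.} By the Seneta-Heyde theorem \cite{AN}, $N_n^{1/n}\to m$ almost surely on survival of $T$, and $R_n^{1/n}\to q$ almost surely on survival of the cluster. So for large $k$ each child of the root in $F_1$ has probability at least $c$ of contributing both $(q/\sqrt a)^k$ or more to $R^{(1)}$ and $(m/\sqrt a)^k$ or more to $N^{(1)}$. There are at least $x/2$ such children. By (\ref{frac}), the first two conditions in $A_1$ hold together with probability at least $c$.

On $H$, the clusters contributing to $U^{(1)}$ have bases $w_j$ with $j>\ell$. Hence
\[
E(|U^{(1)}|\mid H)\le\sum_{j=\ell+1}^kq^{k-j}\le Cq^ka^{-2k}=o(R_*),
\]
and the third condition fails with probability $o(1)$.

Given $H$, generations $1,\dots,k-1$ contain on average at most $Cxm^k$ vertices. By Lemma 3.2, the probability that one of them has a forbidden number of children is $O(B^{-k})$. The variance of $X^{(1)}$ given $(T,\eta)$ is the sum of the squared sizes of the clusters based in $F_1$. It does not depend on the $\omega_j$, so we may drop the conditioning on them. Lemma 2.2, applied to the subtrees of the children of the root, then gives
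\[
P(|X^{(1)}|>L\mid H)\le CB^{-k}+\frac{2x(1+kV)\mu^k}{L^2}\le CkB^{-k}.
\]
This proves $P(A_1\mid H)\ge c$ for large $k$.

\medskip\noindent\emph{Cancellation.} Reversing the signs of all clusters based in $F_2$ reverses $X^{(2)}$ and preserves $A_2$. So, given $\mathcal G$, the pairs $(X^{(1)},\mathbf 1_{A_1})$ and $(-X^{(2)},\mathbf 1_{A_2})$ are independent and identically distributed. Cover $[-L,L]$ by $J\le3\max(1,L/R_*)$ disjoint intervals $I$ of length $R_*$. Then
\begin{align*}
P(A_1,A_2,\ |X^{(1)}+X^{(2)}|\le R_*\mid\mathcal G)
&\ge\sum_IP(A_1,\ X^{(1)}\in I\mid\mathcal G)^2\\
&\ge P(A_1\mid\mathcal G)^2/J .
\end{align*}
On the event on the left, allowing for the possible vertex $w_k$, we have $|X_k|\le\frac32R_*+1<2R_*\le R_k$ for large $k$. By (\ref{fk}) and Jensen's inequality,
\[
E(\theta_k\mathbf 1_{\{N_k\ge N_*\}}\mid H_0)\ge c\,p^\ell/J .
\]
A second use of Jensen's inequality gives
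\begin{align*}
\Lambda_k&\ge c\,\pi(x)N_*\,p^{2\ell}\min(1,R_*^2/L^2)\\
&\ge c\,a^{-(4\kappa+1)k}\min\left\{m^kx\pi(x),\ \Big(\frac{mq^2}{\mu\,a^2B^3}\Big)^k\right\}.
\end{align*}
Since $mq^2/\mu=\min(m,q^2)$, Lemma 3.2 and (\ref{choice}) show that the minimum is at least $B^k$. Thus $\Lambda_k\ge c\,a^k$, and Lemma 2.1 applies. \done

\section{Below the Ising point: scarcity of successful periods}

For $y\ge1$ let
\[
D(y)=E\min(1,Z^2/y^2),\qquad\psi(y)=1/D(y).
\]
The function $\psi$ is continuous, non-decreasing, at least $1$ and unbounded. It satisfies $\psi(ty)\le t^2\psi(y)$ for $t\ge1$.

\head{Theorem 4.1} \emph{Suppose that $EZ^s<\infty$ for some $s>1$, and let $p<1/m$.}
\begin{description}
\item[i)] \emph{There is $C$ such that, for every $K\ge1$, at most $C$ periods in $[K,2K]$ are successful. Hence $O(\log K)$ of the first $K$ periods are successful.}
\item[ii)] \emph{If moreover}
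\begin{equation}\label{reg}
\lim_{y\to\infty}D(y^{1+\delta})/D(y)=0\quad\text{for every }\delta>0,
\end{equation}
\emph{then $\Lambda_k\to0$, and only finitely many periods are successful.}
\end{description}

\head{Corollary 4.2} \emph{Suppose that $EZ^2<\infty$, or that $P(Z>x)=x^{-\alpha+o(1)}$ for some $\alpha>1$. Then all large periods are successful if $p>1/m$, and no large period is if $p<1/m$.}

\head{Proof.} We have $\max(cy^{-2},P(Z>y))\le D(y)\le y^{-s}EZ^s$ for $0<s\le2$. So $D(y)=y^{-2+o(1)}$ in the first case and $D(y)=y^{-\min(\alpha,2)+o(1)}$ in the second. Either gives (\ref{reg}), and Theorems 3.1 and 4.1 apply. \done

The next three lemmas assume only $q<1$. For a random variable $X$, put $Q(X;y)=\sup_tP(|X-t|\le y)$. Adding an independent variable to $X$ does not increase $Q$. If $X=\sum_i\pm z_i$ with independent fair signs, the Kolmogorov-Rogozin-Esseen inequality \cite{Es} states that
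\begin{equation}\label{kre}
Q(X;y)^2\le\frac{C}{1+\sum_i\min(1,z_i^2/y^2)},
\end{equation}
with an absolute constant $C$. Below, $Q$ always refers to the signs alone, with trees and edge states held fixed.

Fix $\ell\ge2$ and $n\ge1$, and take $n-1$ independent copies of $(T,\eta)$. Let $X$ be the sum, with independent fair signs, of the sizes in generation $\ell$ of all their clusters other than those of the roots. Define
\[
F_\ell(n,y)=nm^\ell\,E\,Q(X;y)^2,\qquad F_\ell(0,y)=0 .
\]
Clearly $F_\ell(n,y)\le nm^\ell$.

Let $\mathcal C$ be generated by the cluster of the root of $T$ and the offspring numbers of its vertices. Put $M_j=N_j-R_j$. Given $\mathcal C$, the subtrees hanging from the cluster are independent copies of $(T,\eta)$. So $(M_j)$ is then a Galton-Watson process with deterministic immigration.

\head{Lemma 4.3} \emph{Let $k\ge\ell$ and $Y\ge1$, and let $R\ge R_k$ be a $\mathcal C$-measurable integer. Then}
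\[
\Lambda_k\le m^\ell q^{k-\ell}+E(N_k;R>Y)+E\big(F_\ell(M_{k-\ell},R);\,1\le R\le Y\big).
\]

\head{Proof.} By (\ref{fk}), $\Lambda_k\le E(N_kb_k^2)$, and $b_k=0$ if $R=0$. On $\{R>Y\}$ use $b_k\le1$. The vertices of $T_k$ whose ancestor in $T_{k-\ell}$ is in the cluster of the root number $m^\ell q^{k-\ell}$ on average.

Given $\mathcal C$ and $M_{k-\ell}=n$, the other vertices of $T_k$ belong to $n$ independent trees. When counting the vertices of one of these trees, bound $b_k$ by $Q(X;R)$, where $X$ is built from the other $n-1$ trees. This bound is independent of the count, whose mean is $m^\ell$. \done

The second part of the next lemma rests on the following observation. If $D$ is nearly flat beyond $y$, the noise comes from vertices of degree far larger than $y$. Such vertices also occur in earlier generations, where they produce smaller clusters because $q<1$. These smaller clusters spread the noise over the gaps left by the large ones.

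\head{Lemma 4.4}
\begin{description}
\item[i)] \emph{$F_2(n,y)\le C\psi(y)$ for all $n$ and all $y\ge1$.}
\item[ii)] \emph{For every $\delta>0$ there are $\ell\ge3$ and $L,t\ge1$ such that $F_\ell(n,y)\le\delta\psi(Ly)$ whenever $y\ge1$ and $n\ge t\psi(Ly)$.}
\end{description}

\head{Proof.} In this proof $c$ and $C$ do not depend on $\ell$, $L$ or $t$. Let $\Sigma(y)$ be the sum of $\min(1,z^2/y^2)$ over the clusters based in generation $\ell-1$ of the $n-1$ trees, $z$ being the size in generation $\ell$.

Each vertex of generation $\ell-1$ is a base with probability $1-p$, and its cluster then has size $\mathrm{Bin}(Z,p)$. By (\ref{frac}), given $Z$ this size is at least $pZ/2$ with probability at least $p/2$. So, given the number $\nu$ of these vertices, $\Sigma(y)$ is a sum of $\nu$ independent variables in $[0,1]$, each of mean at least $cD(y)$. Chernoff's bound gives
\[
E\big((1+\Sigma(y))^{-2}\mid\nu\big)\le C(1+\nu D(y))^{-2}.
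\]
Since $\nu$ is a sum of $n-1$ independent copies of $N_{\ell-1}$, the probability that $\nu<nm^{\ell-1}/2$ is exponentially small in $n$. Hence there is $n_\ell$ such that
\begin{equation}\label{l2}
\big\|(1+\Sigma(y))^{-1}\big\|_2\le\frac{C\psi(y)}{nm^\ell}\qquad(n\ge n_\ell,\ y\ge1).
\end{equation}
By (\ref{kre}), $F_\ell(n,y)\le C\psi(y)$ for $n\ge n_\ell$. Together with $F_2(n,y)\le nm^2$, this proves i).

For ii), let $\ell\ge3$, $L\ge16$ and $t\ge n_\ell$. If $\psi(Ly)\ge\sqrt L\,\psi(y)$, we already have
\begin{equation}\label{steep}
F_\ell(n,y)\le C\psi(Ly)/\sqrt L .
\end{equation}
Otherwise $D(y)<\sqrt L\,D(Ly)$. Choose $u>Ly$ with $D(u)=D(Ly)/2$. Then
\begin{align*}
D(u)=D(Ly)-D(u)&\le P(\sqrt L\,y<Z\le u)+D(\sqrt L\,y)/L\\
&\le P(\sqrt L\,y<Z\le u)+2D(u)/\sqrt L ,
\end{align*}
so that $P(\sqrt L\,y<Z\le u)\ge D(u)/2$.

Put $\rho=pq^{\ell-2}$ and $J=\lfloor1/\rho\rfloor$. Call a cluster \emph{medium} if its base is in generation $1$ and its size in generation $\ell$ lies in $[y,2\rho u]$. If a base in generation $1$ has $d$ children, this size is a sum of $d$ independent, identically distributed variables of mean $\rho$. Take $L$ large in terms of $\ell$. By the law of large numbers, the cluster is then medium with probability at least $1/2$ whenever $\sqrt L\,y<d\le u$.

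So each tree independently contains a medium cluster with probability at least $cD(u)$. As $n\ge t\psi(Ly)$, the mean number of such trees is at least $ct$. For $t$ large in terms of $\ell$, the event $\mathcal B$ that there are fewer than $J$ medium clusters has probability at most $J^{-2}$.

Outside $\mathcal B$, let $X'$ be the signed sum of $J$ medium clusters, so that $|X'|\le2u$. Let $X''$ be the signed sum of the clusters based in generation $\ell-1$. For $X'+X''$ to be within $y$ of a given point, $X''$ must be within $3u$ of it. Conditioning on $X''$, we get
\[
Q(X;y)\le Q(X';y)\,Q(X'';3u).
\]
On $\mathcal B$ we still have $Q(X;y)\le Q(X'';3u)$. Thus (\ref{kre}) gives
\[
Q(X;y)^2\le\frac{C\,(J^{-1}+\mathbf 1_{\mathcal B})}{1+\Sigma(3u)} .
\]
By the Cauchy-Schwarz inequality, (\ref{l2}) and $\psi(3u)\le18\psi(Ly)$,
\begin{equation}\label{flat}
F_\ell(n,y)\le C\psi(Ly)/J .
\end{equation}
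Since $q<1$, $J\to\infty$ as $\ell\to\infty$. Choosing first $\ell$, then $L$, then $t$, we obtain ii) from (\ref{steep}) and (\ref{flat}). \done

To treat all the periods in $[K,2K]$ together, we use $\bar R=\sum_{j\ge K}R_j$ as a common bound for $R_k$.

\head{Lemma 4.5} \emph{Fix $A>0$ and let $G=\{1\le\bar R\le e^{AK}\}$. There is a constant $C_*$ such that, for every $L\ge1$ and all $K$ large in terms of $L$,}
\[
E(\psi(L\bar R);G)\le C_* .
\]
\emph{Under (\ref{reg}), $E(\psi(\bar R);G)\to0$ as $K\to\infty$.}

\head{Proof.} Put $h=q^{-K/2}$. We first show that
\begin{equation}\label{tail}
P(\bar R\ge y)\le C\big(D(hy)+D(y)/h\big)\qquad(y\ge1).
\end{equation}
In generation $j$, forbid offspring numbers above $d_j$, where $d_j=hy$ for $j\le K/2$ and $d_j=y$ otherwise. The cluster of the root contains a vertex with a forbidden number of children with probability at most $\sum_jq^jP(Z>d_j)$.

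In the pruned tree, compute $E\bar R^2$ by counting pairs of vertices. Pairs on a common line of descent contribute at most $Cq^K$. The other pairs with last common ancestor in generation $j$ contribute at most
\[
Cq^jE(Z^2;Z\le d_j)\,q^{2(K-j)^+}\le Cq^jE(Z^2;Z\le d_j)\,y^2/d_j^2 .
\]
Markov's inequality gives $P(\bar R\ge y)\le C\sum_jq^jD(d_j)+Cq^K/y^2$. Since $y^{-2}\le CD(y)$, this proves (\ref{tail}).

Let $y_i=h^{i/4}$. The intervals $[y_i,y_{i+1})$ with $0\le i\le i_0=\lfloor8A/\log(1/q)\rfloor$ cover $[1,e^{AK}]$, and $i_0$ does not depend on $K$. By (\ref{tail}),
\[
E(\psi(L\bar R);G)\le\sum_{i\le i_0}\psi(Ly_{i+1})P(\bar R\ge y_i)
\le C\sum_{i\le i_0}\left(\frac{\psi(Ly_{i+1})}{\psi(y_{i+4})}+\frac{L^2}{\sqrt h}\right).
\]
Once $h^{1/4}\ge L$, each summand is at most $2$. If $L=1$ and (\ref{reg}) holds, each summand tends to zero. \done

\head{Proof of Theorem 4.1} Let $K\le k\le2K$. Minkowski's inequality, applied generation by generation, gives $\|N_k\|_s\le\|Z\|_s^k$. Also $P(\bar R>e^{AK})\le Ce^{-AK}$. By H\"older's inequality we can therefore fix $A$ so that $E(N_k;\bar R>e^{AK})\to0$ as $K\to\infty$, uniformly in $k$. For fixed $\ell$, Lemma 4.3 becomes
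\begin{equation}\label{main}
\Lambda_k\le o(1)+E\big(F_\ell(M_{k-\ell},\bar R);G\big).
\end{equation}
Part ii) follows with $\ell=2$ from Lemmas 4.4 i) and 4.5.

For part i), take $\ell,L,t$ from Lemma 4.4 ii) with $\delta=1/(4C_*)$. Define the $\mathcal C$-measurable quantities
\[
\Psi=\psi(L\bar R),\qquad I=[\delta m^{-\ell}\Psi,\ t\Psi]
\]
on $G$. Then $F_\ell(n,\bar R)$ is at most $\delta\Psi$ for $n\notin I$, and at most $tm^\ell\Psi$ for $n\in I$. For large $K$, (\ref{main}) and Lemma 4.5 give
\begin{equation}\label{window}
\Lambda_k\le\tfrac12+tm^\ell E\big(\Psi\,P(M_{k-\ell}\in I\mid\mathcal C);G\big).
\end{equation}

It remains to see that $(M_j)$ spends a bounded mean time in $I$. The ratio $r$ of the endpoints of $I$ is a constant. Let $c_0$ be half the survival probability of $T$. Choose $j_0$ so that, with probability at least $c_0$, $N_j>2r/c_0$ for all $j\ge j_0$. Suppose $M_j\in I$, and apply (\ref{frac}) to the subtrees of these $M_j$ vertices. Given $\mathcal C$ and the past, with probability at least $c_0/2$ the process stays above $I$ from time $j+j_0$ on. Hence
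\[
\sum_jP(M_j\in I\mid\mathcal C)\le2j_0/c_0 .
\]
Summing (\ref{window}) over $k\in[K,2K]$, we find
\[
\sum_{k=K}^{2K}\big(\Lambda_k-\tfrac12\big)^+\le2tm^\ell j_0C_*/c_0 .
\]
By Lemma 2.1, each successful period contributes at least $\frac12$ to this sum. \done

\section{Logarithmic tails and lacunary laws}

We now give two ways in which majority correction goes beyond the Ising point. The first shows that Theorem 4.1 needs its moment assumption.

\head{Theorem 5.1} \emph{Suppose that $m>1$ and $P(Z>x)=x^{-1}(\log x)^{-\gamma+o(1)}$ with $\gamma>1$. Then all large periods are successful if $p>m^{-\gamma/(\gamma-1)}$, and no large period is if $p<m^{-\gamma/(\gamma-1)}$.}

\bigskip
The second shows that the order $\log K$ in Theorem 4.1 is optimal.

\head{Theorem 5.2} \emph{Let $m>5$, $1<s<2$ and $m^{-s/(2s-2)}<p<1/m$. There are an offspring law with mean $m$ and $EZ^s<\infty$, and an integer $\Gamma\ge2$, such that the period $\Gamma^i$ is successful for all large $i$.}

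\bigskip
In both cases the bit is carried by blocks whose root has very many children and which contain no vertex large enough to compete with it.

\head{Lemma 5.3} \emph{Let $q\le1$. Let $d=d_k$ be integers and $y=y_k$ real numbers such that}
\begin{equation}\label{hub}
k\,E(Z;Z>y)\to0,\qquad\frac{k\,E(Z^2;Z\le y)}{d\,(mp^2)^k}\to0 .
\end{equation}
\emph{Then}
\[
E(N_k\theta_k^2\mid N_1=d)\ge d\,m^{k-1}\left(1-\frac{d\,m^{k-1}P(Z>y)}{m-1}-o(1)\right).
\]

\head{Proof.} Forbid offspring numbers above $y$ at all vertices but the root. By the first condition in (\ref{hub}), the pruned mean $\tilde m$ satisfies $\tilde m^{k-1}\sim m^{k-1}$.

In the pruned tree, with $\sigma_0=1$, $S_k$ is a sum of $d$ independent terms of mean $p(\tilde mp)^{k-1}$. By Lemma 2.2 their second moments are at most $(1+kV)m^{k-1}$. The second condition in (\ref{hub}) and Chebyshev's inequality give $P(S_k>0)\to1$. So $\theta_k\to1$ in probability for the pruned tree. The same computation with $p=1$ gives $N_k/(d\,m^{k-1})\to1$ in probability.

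Finally, pruning changes the first $k$ generations with probability at most $\sum_{j=1}^{k-1}d\,m^{j-1}P(Z>y)$. \done

\head{Lemma 5.4} \emph{Let $(G_k)$ be a Galton-Watson process with $G_0=1$, whose offspring variable $\xi$ has mean $\nu>0$ and satisfies $E\,\xi(\log^+\xi)^t<\infty$ for some $t>0$. Then, for $k\ge1$,}
\[
E\big(G_k(1+\log^+G_k)^t\big)\le Ck^{t+1}\nu^k .
\]

\head{Proof.} We use the size-biased tree of \cite{LPP}. It has a distinguished line of descent with independent size-biased offspring numbers $\hat\xi_1,\hat\xi_2,\dots$, while all other vertices reproduce as usual. Its generation size $\hat G_k\ge1$ satisfies $E(G_kf(G_k))=\nu^kEf(\hat G_k)$.

Given the $\hat\xi_j$, the mean of $\hat G_k$ is at most $k\max(1,\nu)^k\max_{j\le k}\hat\xi_j$. The function $(t+\log x)^t$ is increasing and concave on $[1,\infty)$. By Jensen's inequality,
\[
E(t+\log\hat G_k)^t\le E\Big(Ck+\max_{j\le k}\log\hat\xi_j\Big)^t\le Ck^t+Ck\,E(\log\hat\xi_1)^t .
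\]
The last expectation is finite by assumption. \done

\head{Proof of Theorem 5.1} Integrating the tail gives
\[
E(Z;Z>y)=(\log y)^{1-\gamma+o(1)},\qquad E(Z^2;Z\le y)\le y(\log y)^{-\gamma+o(1)} .
\]

Let first $p>m^{-\gamma/(\gamma-1)}$. By Theorem 3.1 we may assume $q\le1$. Choose $h>1$ with $h^\gamma>1/p$ and $h^{\gamma-1}<m$. For any sequence of integers $d>\exp(h^k)$ put $y=dq^k$, so that $\log y\sim\log d$. The first condition in (\ref{hub}) holds, and
\[
\frac{k\,E(Z^2;Z\le y)}{d\,(mp^2)^k}+d\,m^kP(Z>y)\le Ck\,p^{-k}(\log d)^{-\gamma+o(1)}\to0 .
\]
As the sequence was arbitrary, Lemma 5.3 shows that for large $k$ we have $E(N_k\theta_k^2\mid N_1=d)\ge d\,m^{k-1}/2$ for every $d>\exp(h^k)$. Therefore
\[
\Lambda_k\ge\tfrac12m^{k-1}E\big(Z;Z>\exp(h^k)\big)=m^kh^{-k(\gamma-1+o(1))}\to\infty .
\]

Let now $p<m^{-\gamma/(\gamma-1)}$, so that $1<m^{1/(\gamma-1)}<1/q$. Choose $h>1$ and $\delta>0$ such that
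\[
t=\gamma-1-\delta>0,\qquad h^t>m,\qquad qh^{1+2\delta}<1 .
\]
Lemma 5.4 applies with this $t$ to both $(N_k)$ and $(R_k)$. Put $Y=\exp(h^k)$. Since $R_k\le N_k$,
\[
E(N_k;R_k>Y)\le Ck^{t+1}m^kh^{-tk}\to0 .
\]
Since $\psi(y)\le1/P(Z>y)\le Cy(1+\log y)^{\gamma+\delta}$,
\[
E(\psi(R_k);1\le R_k\le Y)\le Ck^{t+1}q^kh^{(1+2\delta)k}\to0 .
\]
Lemma 4.3, with $\ell=2$ and $R=R_k$, and Lemma 4.4 i) give $\Lambda_k\to0$. In both cases Lemma 2.1 concludes the proof. \done

\head{Proof of Theorem 5.2} The assumption on $p$ lets us choose $b$ with $1<1/(mp^2)<b<m^{1/(s-1)}$. Choose also an integer $\Gamma\ge2$ with $b^{1-1/\Gamma}mp^2>1$. For $i\ge i_1$ put
\[
k_i=\Gamma^i,\qquad x_i=\lceil b^{k_i}\rceil,\qquad P(Z=x_i)=\frac{m-1}{2\,x_i\,m^{k_i-1}} .
\]
If $i_1$ is large, the remaining mass can be placed on $\{1,\lceil2m\rceil\}$ so that $EZ=m$. Since $b^{s-1}<m$, we have $EZ^s<\infty$.

Apply Lemma 5.3 along $k=k_i$, with $d=x_i$ and $y=x_{i-1}$. Here $E(Z;Z>y)=O(m^{-k})$ and $E(Z^2;Z\le y)\le my\le Cb^{k/\Gamma}$, so (\ref{hub}) holds. Also $P(Z>y)\sim P(Z=x_i)$. Hence
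\[
\Lambda_{k_i}\ge P(Z=x_i)\,x_i\,m^{k_i-1}\big(\tfrac12-o(1)\big)=\frac{m-1}{4}-o(1),
\]
which exceeds $1$ for large $i$. \done

The lower end of the range of $p$ in Theorem 5.2 cannot be moved. The argument giving (\ref{info}), applied edge by edge to the uncorrected transmission, yields $\theta_k^2\le\min(1,Cp^{2k}N_k)$. If $EZ^s<\infty$ with $1<s<2$, then $EN_k^s\le Cm^{sk}$ \cite{BD}. It follows that $\Lambda_k\le C(p^{2s-2}m^s)^k$, so only finitely many periods are successful when $p<m^{-s/(2s-2)}$.

\end{document}
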